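# Multi-View Independent Component Analysis with Arbitrarily Many Shared Sources and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) explains observed signals as linear mixtures of independent sources. Pandeva and Forré proved that a multi-view version with shared and individual sources is identifiable if the mixing matrices have full column rank and the noise is Gaussian. We remove both hypotheses. For noise with an unknown symmetric law, and under a mild condition on zeros of characteristic functions, we characterize exactly the mixing matrices that guarantee identifiability. With $D$ views and $p$ sensors in total, the generic limit is $\binom{p+1}{2}-D$ sources under Gaussian noise and $\binom{p+2}{3}$ once one view has non-Gaussian noise, subject to a sharp bound on the individual sources. For *rough* shared sources, which include bounded, Laplace and logistic ones, we obtain a second exact criterion that allows any number of them. The proof uses an inequality between the decay of a characteristic function and the tail of its law.

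## 1 Introduction

ICA recovers independent latent signals from their linear mixtures (Comon, 1994). In neuroimaging and genomics the observations often come in several views, such as subjects or laboratories. Some sources then act on every view and others on only one.

Pandeva and Forré (2023) model this situation by ShIndICA. Their Theorem 3.1 identifies the numbers of sources, the mixing matrices up to sign and permutation, and the source and noise distributions. It requires Gaussian noise and at most as many sources as sensors in each view. Neither requirement is under the experimenter's control.

With more sources than sensors, classical theory still gives the directions of the columns (Kagan et al., 1973). It leaves their lengths open, and it determines each characteristic function only up to the exponential of a polynomial. The question is when these ambiguities really occur.

**Summary.** We answer this question for ShIndICA with unknown symmetric noise. Two mechanisms remove the ambiguities. Non-Gaussian noise in one view fixes the relative lengths of all shared columns. For a large class of sources, the positivity of probability measures excludes the polynomial factors. For two views with ten sensors each, the earlier theorem allows ten sources per view. We allow up to 54 individual sources per view, with the following totals for almost all mixing matrices.

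| Shared sources | Gaussian noise | Non-Gaussian noise in some view |
|---|---|---|
| any non-Gaussian laws | 208 (sharp) | 1540 (sharp) |
| rough laws | unlimited, under a sign condition | unlimited |

**Contributions.**

1. We give necessary and sufficient conditions for identifiability, without assuming full rank or Gaussian noise (Theorem 3.1).
2. We determine the sharp generic limits on the numbers of sources (Theorem 3.3).
3. We show that any number of rough shared sources can be identified, even from two scalar views with arbitrary individual parts (Theorem 3.5).
4. We prove the inequality behind the results on rough sources (Theorem 4.1), and show that these results fail for Student $t$ sources (Proposition 6.1).

## 2 Problem Formalization

A *representation* of $x=(x_1,\dots,x_D)$, where $D\ge2$, is a model

$$x_d=A_d\left(\begin{bmatrix}s_0\\ s_d\end{bmatrix}+\epsilon_d\right),\qquad d=1,\dots,D,\tag{1}$$

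with the following properties.

1. The columns of $A_d\in\mathbb R^{p_d\times k_d}$ are non-zero and pairwise non-proportional.
2. The shared sources $s_0\in\mathbb R^c$, $c\ge1$, and the individual sources $s_d\in\mathbb R^{k_d-c}$ have non-normal components with mean 0 and variance 1.
3. The components of $\epsilon_d$ have a common symmetric law with variance $\sigma_d^2\in[0,\infty)$.
4. The components of $s_0,s_1,\dots,s_D,\epsilon_1,\dots,\epsilon_D$ are jointly independent.

Constants count as normal. We write $N$ for the set of views with non-normal noise and put $p=\sum_dp_d$.

List the scalar sources as $y_1,\dots,y_n$, with the shared ones first, so that $n=c+\sum_d(k_d-c)$. Let $I_d$ be the set of indices of the sources in view $d$. For $j\in I_d$, let $a_{dj}$ and $\epsilon_{dj}$ be the corresponding column of $A_d$ and noise component. Put $a_{dj}=0$ for $j\notin I_d$. The vector $v_j\in\mathbb R^p$ has blocks $a_{1j},\dots,a_{Dj}$. If $\phi_j$ and $\psi_d$ are the characteristic functions of $y_j$ and $\epsilon_{dj}$, then for $t=(t_1,\dots,t_D)$,

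$$\phi_x(t)=\prod_{j=1}^n\phi_j(v_j^\top t)\prod_{d=1}^D\prod_{j\in I_d}\psi_d(a_{dj}^\top t_d).$$

Two representations are *equivalent* if they have the same $c$ and $k_d$, and if their mixing matrices, source laws and noise laws coincide after renumbering the sources and changing the signs of some pairs $(v_j,y_j)$. A representation is *identifiable* if it is equivalent to every representation with the same law of $x$. The competing representation only has to satisfy properties 1–4.

A law is *regular* if its characteristic function vanishes on no non-empty open set. This holds for every law with an exponential moment, since its characteristic function is analytic. A representation is regular if its source and noise laws are regular, or equivalently if $x$ is regular.

A real random variable $X$ is *rough* if

$$\sup_{t\in\mathbb R}\ \frac{|\phi_X(t)|}{\mathbb P(|X|>at^2)+e^{-at^2}}=\infty\qquad\text{for every }a>0.\tag{2}$$

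Section 4 shows that many of the usual ICA source models are rough.

## 3 Identifiability Results

When the cumulants of order $m$ exist, those of $x$ are described by a linear combination of the polynomials

$$F_{j,m}(t)=(v_j^\top t)^m,\qquad H_{d,m}(t)=\sum_{j\in I_d}(a_{dj}^\top t_d)^m.$$

These polynomials govern identifiability even when no moment beyond the second exists. A *relation of order* $m\ge2$ is a non-zero pair $(w,\tau)\in\mathbb R^n\times\mathbb R^D$ with

$$\sum_{j=1}^nw_jF_{j,m}+\sum_{d=1}^D\tau_dH_{d,m}=0.\tag{3}$$

Only some relations come from probability laws. Given $N$, we use the following terms.

| | $m=2$ | $m\ge3$ |
|---|---|---|
| *admissible* | $N=\emptyset$, or $w_1=\dots=w_c$ | $\tau_d=0$ unless $m$ is even and $d\in N$ |
| *strongly admissible* | admissible, and $w_1,\dots,w_c\ge0$ | admissible, and $w_1=\dots=w_c=0$ |

The results of this section are proved in Appendix A.

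**Theorem 3.1.** *Fix $c$, matrices $A_1,\dots,A_D$ with property 1, and $N\subseteq\{1,\dots,D\}$. Consider the regular representations with these data.*

*(a) All of them are identifiable if and only if there is no admissible relation.*

*(b) All of those with rough shared sources are identifiable if and only if there is no strongly admissible relation.*

There are no relations of order above $c+\sum_dk_d-2$. Both criteria therefore consist of finitely many linear feasibility problems.

**Corollary 3.2.** *Suppose every $A_d$ has full column rank. Then there are no relations. The representation is identifiable if it is regular, and also if every noise law has an exponential moment.*

For Gaussian noise this gives Theorem 3.1 of Pandeva and Forré (2023), read with at least one shared source and the joint independence stated in their model. The next theorem shows how far beyond full rank one can go. "Almost all" refers to Lebesgue measure on the entries of the $A_d$.

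**Theorem 3.3.** *Fix the dimensions, with all $p_d\ge2$, and fix $N$. If $k_d-c\ge\binom{p_d+1}{2}$ for some $d$, then both criteria of Theorem 3.1 fail for all mixing matrices. If $k_d-c<\binom{p_d+1}{2}$ for all $d$, the following hold.*

1. *For $N=\emptyset$, criterion (a) holds for almost all matrices if $n\le\binom{p+1}{2}-D$, and for none otherwise.*
2. *For $N\ne\emptyset$, criterion (a) holds for almost all matrices if $n\le\binom{p+2}{3}$, and for none otherwise.*
3. *For $N\ne\emptyset$ and any $c$, criterion (b) holds for almost all matrices.*
4. *For $N=\emptyset$ and any $c$, criterion (b) holds for almost all of the matrices that admit vectors $\theta_1,\theta_2$ with*

$$(\theta_1^\top a_{1j})(\theta_2^\top a_{2j})>0\qquad\text{for all }j\le c.\tag{4}$$

Condition (4) holds, for example, if one sensor in each of the first two views loads positively on all shared sources.

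The bound on the individual sources also disappears when they are rough. In that case we can decide identifiability for each single representation.

**Theorem 3.4.** *Take a regular representation with rough shared sources. Let $G$ be the set of views with normal noise of positive variance. Assume that:*

- *for $d\in G$, the individual sources are rough;*
- *for $d\notin G$, the noise and the noisy individual sources $y_j+\epsilon_{dj}$ are rough.*

*Then the representation is identifiable if and only if there is no relation of order 2 with all $w_j\ge0$ and with $\tau_d=0$ for $d\notin G$. In particular, if $G=\emptyset$, it is identifiable for all mixing matrices and all numbers of sources.*

For the shared part alone, no model of the individual sources or the noise is needed. The sources may also be shared by only some of the views.

**Theorem 3.5.** *Consider models $x_d=\sum_{j=1}^ca_{dj}y_j+e_d$, $d=1,\dots,D$, with the following properties.*

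- *The variables $y_1,\dots,y_c,e_1,\dots,e_D$ are independent, and the random vectors $e_d$ are otherwise arbitrary.*
- *The $y_j$ are non-normal with mean 0 and variance 1.*
- *The stacked columns $v_j$ are pairwise non-proportional, and each has at least two non-zero blocks.*

*Suppose that in one such model $x$ is regular, the $y_j$ are rough, and*

$$w\ge0\quad\text{and}\quad\sum_jw_ja_{dj}a_{lj}^\top=0\ \text{ for all }d\ne l\qquad\Longrightarrow\qquad w=0.\tag{5}$$

*Then, among all such models, the law of $x$ determines $c$, the laws of the $e_d$, and, up to sign and permutation, the $v_j$ and the laws of the $y_j$. If (5) fails, this conclusion fails for suitable normal $e_d$.*

Note that (4) implies (5). Thus two scalar views with positive loadings determine any number of Laplace sources.

## 4 Rough Sources

The main difficulty is to exclude a factor such as $e^{it^3}$. It changes neither the variance nor the modulus of a characteristic function. The following inequality, proved in Appendix B, shows that such a factor is possible only for special laws.

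**Theorem 4.1.** *Let $X,Y$ be real random variables with $\phi_Y=\phi_Xe^{ih}$ on $\mathbb R$, where $h$ is a real polynomial of degree at least 2. Then there are $a,C>0$ such that*

$$|\phi_X(t)|\le C\left(\mathbb P(|X|>at^2)+e^{-at^2}\right)\qquad\text{for all }t.\tag{6}$$

**Corollary 4.2.** *Let $X$ be rough and centered, and let $q$ be a polynomial with $q(0)=0$. If $\phi_Xe^q$ is the characteristic function of a centered variable, then either $q=0$ or $\operatorname{Re}q$ is a non-zero even polynomial with negative leading coefficient.*

*Proof.* The modulus of a characteristic function is even, so $\operatorname{Re}q$ is even. A positive leading coefficient would give $|\phi_X(t)|\le e^{-\operatorname{Re}q(t)}\le Ce^{-at^2}$, contrary to (2). If $\operatorname{Re}q=0$, then $q$ is linear by Theorem 4.1, and it vanishes because both means are zero. ∎

**Proposition 4.3.** *A law is rough if it has finite variance and no $C^3$ density. It is also rough if it has an exponential moment and no density that extends to an entire function.*

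*Proof.* A law that is not rough satisfies (6) for some $a,C$. The integral $\int|t|^3\mathbb P(|X|>at^2)\,dt$ is a constant multiple of $\mathbb EX^2$. So finite variance gives $\int|t|^3|\phi_X|<\infty$, and hence a $C^3$ density. An exponential moment gives $|\phi_X(t)|\le C'e^{-a't^2}$, and hence an entire density. ∎

Consequently, all bounded laws and the Laplace, gamma, logistic and hyperbolic secant laws are rough and regular. So are independent sums of variables from the last four families: they have an exponential moment, and their characteristic functions decay at most exponentially.

## 5 Related Work

The identifiability results of Richard et al. (2020, 2021) for shared ICA use invertible mixing matrices and Gaussian noise. Podosinnikova et al. (2016) allow unstructured view-specific terms and identify loading matrices of full column rank up to scaling and permutation. Hu (2025) identifies loadings and laws without injectivity. His result needs three views, skewed sources and a Kruskal rank condition that forces $c\le p/2-1$. Theorem 3.5 needs only two views and has no bound on $c$, at the price of roughness and condition (5). Some of these works allow Gaussian shared sources, which we exclude.

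For a single view, Kagan et al. (1973) identify the column directions and reduce the ambiguity of the laws to polynomial factors. Lemma A.1 uses their finite-difference argument. Forré (2026) gives a modern account, and identifies sources without Gaussian components under arbitrary Gaussian noise and full column rank. Wang and Seigal (2024) characterize identifiability of an overcomplete mixing matrix, up to scaling, when one source is Gaussian. Eriksson and Koivunen (2004) obtain uniqueness of overcomplete source laws from rank conditions on Khatri–Rao powers or from the assumption that polynomial factors are absent. Corollary 4.2 instead restricts these factors through a checkable property of the true law alone.

Recovering laws from linear forms goes back to Kotlarski (1967) and Rao (1971); see Evdokimov and White (2012) on zeros of characteristic functions. For known coefficients and $m$ known moments, Székely and Rao (2000) find the limit $\binom{p+m}{m+1}$. This explains the binomial coefficients in Theorem 3.3, although here the matrices and noise laws are unknown. Our results for rough sources exceed all such limits.

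Il'inskii (2018) describes the polynomials $q$ for which $\phi_Y=\phi_Xe^q$ has some solution, and Lemma A.4 is a construction of that kind. Theorem 4.1 concerns which laws $X$ can occur. Its idea comes from dispersive equations, where spatial decay produces smoothness (Kato, 1983).

## 6 Examples

**Student sources.** Roughness cannot be replaced by the absence of Gaussian components. The following is proved in Appendix C.

**Proposition 6.1.** *If $c>\binom{p+2}{3}$ and the shared sources have standardized Student $t$ laws, then the representation is not identifiable, whatever the matrices and the noise. For every $\gamma>2$, the same holds for some regular source law that satisfies (2) with $\mathbb P(|X|>a|t|^\gamma)$ in place of $\mathbb P(|X|>at^2)$.*

Thus the exponent 2 in the tail term of (2) is optimal.

**Skewed noise.** Symmetry of the noise cannot be dropped, even for invertible matrices. Let $\epsilon,\tilde\epsilon$ be independent copies of a noise variable with non-zero third cumulant. Take an individual source $z-\tilde\epsilon$, with $z$ independent of both. Its contribution along a column $a$ is

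$$a\big((z-\tilde\epsilon)+\epsilon\big)=(-a)\big((-z-\epsilon)+\tilde\epsilon\big).$$

The two sides are inequivalent, because $z-\tilde\epsilon$ and $z+\epsilon$ have different third cumulants.

**Irregular laws.** Regularity cannot be dropped from Theorem 3.1. Let $f$ be the density proportional to $(\sin x/x)^4$, rescaled to unit variance. Its characteristic function is supported in some interval $[-T,T]$. If every noise law is $f$, then $\phi_x$ depends on $\phi_1$ only through $[-DT,DT]$. For $\omega>(D+1)T$, the source densities $f(x)$ and $f(x)(1+\cos\omega x)$ therefore give the same observations.

## 7 Discussion

We replaced the rank and Gaussian-noise hypotheses of ShIndICA by exact conditions. The number of identifiable sources is quadratic in the number of sensors under Gaussian noise and cubic under non-Gaussian noise. It is unlimited for rough shared sources. These are statements about the population law, and we give no estimator or convergence rate. Gaussian shared sources remain to be treated, as does a complete description of the laws that admit a polynomial phase factor.

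## Appendix A: Identifiability Results

We use four classical facts (Kagan et al., 1973; Lukacs, 1970; Forré, 2026).

- **Cramér.** If a sum of two independent variables is normal, then both are normal.
- **Marcinkiewicz.** A characteristic function on $\mathbb R$ that equals the exponential of a polynomial near 0 is normal.
- **Fréchet.** Put $\Delta_yh(z)=h(z+y)-h(z)$. If $h$ is continuous and $\Delta_y^Mh(z)=0$ for all small $y,z$, then near 0 it is a polynomial of degree below $M$. If the equation holds for all $y,z$, the conclusion holds everywhere.
- **Analytic uniqueness.** A law with an exponential moment is determined, among all laws, by its characteristic function near 0.

**Lemma A.1.** *Let $\pi_1,\dots,\pi_M$, $M\ge2$, be surjective linear maps from $\mathbb R^p$ to Euclidean spaces, whose row spaces intersect pairwise only in 0. Let $f_\alpha,g_\alpha$ be characteristic functions with $\prod_\alpha f_\alpha\circ\pi_\alpha=\prod_\alpha g_\alpha\circ\pi_\alpha$. Then there are polynomials $q_\alpha$ with $q_\alpha(0)=0$ and $\sum_\alpha q_\alpha\circ\pi_\alpha=0$ such that $g_\alpha=f_\alpha e^{q_\alpha}$ near 0. If all $f_\alpha$ are regular, these identities hold everywhere.*

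*Proof.* The assumption on the row spaces says that $\pi_\alpha$ remains surjective on $\ker\pi_\beta$ for $\beta\ne\alpha$.

Suppose continuous functions $h_\alpha$ satisfy $\sum_\alpha h_\alpha\circ\pi_\alpha=0$, near 0 or everywhere. Fix $\alpha$. For each $\beta\ne\alpha$, choose a linear right inverse $U_\beta$ of $\pi_\alpha$ with values in $\ker\pi_\beta$. Applying all the operators $\Delta_{U_\beta y}$ removes every term but one and gives $\Delta_y^{M-1}h_\alpha=0$. So $h_\alpha$ is a polynomial of degree at most $M-2$, near 0 or everywhere, respectively. Taking $h_\alpha=\log(g_\alpha/f_\alpha)$ near 0 proves the local statement.

Now let the $f_\alpha$ be regular. The common product has a nowhere dense zero set, so the $g_\alpha$ are regular too. Fix $\alpha$ and a point $z$. On the affine space $\pi_\alpha^{-1}(z)$, every $\pi_\beta$ with $\beta\ne\alpha$ is an open map. This space therefore contains a point $t^0$ with $(f_\beta g_\beta)(\pi_\beta t^0)\ne0$ for all $\beta\ne\alpha$. For a right inverse $U$ of $\pi_\alpha$ and small $y$,

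$$g_\alpha(z+y)=f_\alpha(z+y)\prod_{\beta\ne\alpha}\frac{f_\beta}{g_\beta}\big(\pi_\beta(t^0+Uy)\big).$$

Hence $g_\alpha/f_\alpha$ extends from its dense domain to a continuous function $R_\alpha$ without zeros, and $g_\alpha=f_\alpha R_\alpha$. By density, $\prod_\alpha R_\alpha\circ\pi_\alpha=1$.

Let $h_\alpha$ be the continuous logarithm of $R_\alpha$ with $h_\alpha(0)=0$. The sum $\sum_\alpha h_\alpha\circ\pi_\alpha$ is continuous, takes values in $2\pi i\mathbb Z$ and vanishes at 0. It is therefore zero, and the first part applies. ∎

The degree bound in this proof, applied to the $M=c+\sum_dk_d$ distinct linear forms in (3), gives the bound on the order of relations stated after Theorem 3.1.

**Lemma A.2.** *Let two representations give the same law, and mark the second by primes. Then $c'=c$ and $k_d'=k_d$. After renumbering and sign changes, $v_j'=\lambda_jv_j$ with $\lambda_j>0$, and the following hold.*

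*(i) There are polynomials $q_j$ and $r_{dj}$, each a real combination of the powers $(iu)^m$ with $m\ge2$, such that*

$$\phi_j'(\lambda_ju)=\phi_j(u)e^{q_j(u)}\qquad(j\le c),\tag{7}$$

$$\psi_d'(\lambda_ju)=\psi_d(u)e^{r_{dj}(u)}\qquad(j\le c),\tag{8}$$

$$(\phi_j'\psi_d')(\lambda_ju)=(\phi_j\psi_d)(u)e^{r_{dj}(u)}\qquad(j\in I_d,\ j>c),\tag{9}$$

$$\sum_{j\le c}q_j(v_j^\top t)+\sum_d\sum_{j\in I_d}r_{dj}(a_{dj}^\top t_d)=0.\tag{10}$$

*Equations (7)–(9) hold near 0, and everywhere if the first representation is regular.*

*(ii) Equation (3) holds with $m=2$ for*

$$w_j=\lambda_j^2-1,\qquad\tau_d=1-\frac{1+\sigma_d^2}{1+\sigma_d'^2}.\tag{11}$$

*(iii) If $N\ne\emptyset$, then $\lambda_1=\dots=\lambda_c$.*

*Proof.* Each representation writes $x$ as a sum of independent variables on distinct lines. The line of $v_j$, $j\le c$, carries $y_j$. The line of $a_{dj}$ inside block $d$ carries $\epsilon_{dj}$ if $j\le c$, and $y_j+\epsilon_{dj}$ otherwise. The last variable is non-normal by Cramér's theorem.

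Apply Lemma A.1 to the union of the two sets of lines, with factor 1 for an absent line. By Marcinkiewicz's theorem, a line that carries a non-normal variable in either representation occurs in both.

The shared lines are exactly those not contained in one block, so they match. This also matches the shared columns inside each view. By property 1, an individual column can then only match an individual column. Sign changes preserve the noise laws, so we may take $\lambda_j>0$. Lemma A.1 now gives (i). The form of the coefficients follows from $\phi(-u)=\overline{\phi(u)}$ and the zero means.

Whenever $v_j'=\lambda_jv_j$, the two covariance matrices agree if and only if

$$\sum_{j\le c}(\lambda_j^2-1)a_{dj}a_{lj}^\top=0\quad(d\ne l),\qquad(1+\sigma_d'^2)\sum_{j\in I_d}\lambda_j^2a_{dj}a_{dj}^\top=(1+\sigma_d^2)A_dA_d^\top.$$

These equations are equivalent to (3) with $m=2$ and the values (11). This proves (ii).

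For (iii), let $d\in N$ and suppose $\theta=\lambda_j/\lambda_k<1$ for some $j,k\le c$. Comparing (8) for $j$ at $u$ with (8) for $k$ at $\theta u$ gives, near 0,

$$\log\psi_d(u)-\log\psi_d(\theta u)=\sum_{m\ge2}b_mu^m,$$

where the sum is finite. Summing this identity at $u,\theta u,\theta^2u,\dots$ yields $\log\psi_d(u)=\sum_mb_mu^m/(1-\theta^m)$. So $\psi_d$ is normal, a contradiction. ∎

**Lemma A.3.** *Let each of $v_1,\dots,v_c$ have at least two non-zero blocks. Let $\phi_j$ belong to a rough law with mean 0 and variance 1. Let $\phi_je^{q_j}$ belong to a law with mean 0 and variance $\lambda_j^2$, where $q_j$ is a polynomial with $q_j(0)=0$. Suppose $\sum_jq_j(v_j^\top t)$ has no monomial involving two different blocks. Then*

$$\operatorname{Re}q_j(u)=-(\lambda_j^2-1)u^2/2,\qquad\lambda_j^2\ge1,$$

*and $q_j=0$ whenever $\lambda_j^2=1$.*

*Proof.* Suppose the largest degree $m$ of the even polynomials $\operatorname{Re}q_j$ is at least 4. By Corollary 4.2, their coefficients $b_j$ of $u^m$ are all non-positive. For $d\ne l$, the terms of degree 2 in $t_d$ and $m-2$ in $t_l$ give

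$$\sum_jb_j(a_{dj}^\top t_d)^2(a_{lj}^\top t_l)^{m-2}=0.$$

Every summand is non-positive, so each vanishes identically. Since each $v_j$ has two non-zero blocks, all $b_j$ are zero, a contradiction.

Thus $\operatorname{Re}q_j$ is a multiple of $u^2$, and the variances determine its coefficient. Corollary 4.2 gives the remaining claims. ∎

**Lemma A.4.** *For each $m\ge3$ there is a positive function $\phi_*$ such that, for all small real $\kappa$, the function $\phi_*(u)e^{\kappa(iu)^m}$ is the characteristic function of a non-normal law with mean 0 and variance 1.*

*Proof.* For $|\theta|\le1$, let $K_\theta$ be the real function with $\int K_\theta(y)e^{iuy}dy=\exp(-u^{2m}+\theta(iu)^m)$. It has integral 1. Moving the inversion integral to $\operatorname{Im}u=\pm2$ shows that $|K_\theta(y)|\le Ce^{-2|y|}$, uniformly in $\theta$.

The unit-variance Laplace density $f$ satisfies $|f(x-y)/f(x)-1|\le e^{\sqrt2|y|}-1$. For sufficiently small $\eta>0$, therefore,

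$$\int f(x-\eta y)K_\theta(y)\,dy\ge f(x)\left(1-C\int\big(e^{\sqrt2\eta|y|}-1\big)e^{-2|y|}dy\right)>0.$$

The left side is a probability density. Its characteristic function is $\phi_*(u)e^{\theta\eta^m(iu)^m}$, where $\phi_*(u)=e^{-(\eta u)^{2m}}/(1+u^2/2)$. The derivatives at 0 give mean 0 and variance 1. The logarithm is not a polynomial, so the law is non-normal. ∎

### A.1 Proof of Theorem 3.1

**Sufficiency.** Take a second representation and apply Lemma A.2. By parts (ii) and (iii), the pair (11) is zero or an admissible relation. In case (b), Lemma A.3 and (10) show that it is zero or strongly admissible. In both cases it is therefore zero, so $\lambda_j=1$ and $\sigma_d'=\sigma_d$. In case (b), Lemma A.3 also gives $q_1=\dots=q_c=0$.

By (8), the polynomial $r_d:=r_{dj}$ is the same for all $j\le c$. It is even because the noise laws are symmetric. If $d\notin N$, both noise laws are normal with the same variance, so $r_d=0$.

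For an individual source $j\in I_d$, put $q_j=r_{dj}-r_d$. Equation (10) becomes

$$\sum_{j=1}^nq_j(v_j^\top t)+\sum_d\sum_{j\in I_d}r_d(a_{dj}^\top t_d)=0.$$

No $q_j$ or $r_d$ has a quadratic term, because the variances agree. For each $m\ge3$, their coefficients of $(iu)^m$ either all vanish or form an admissible relation, which is strongly admissible in case (b). Hence all these polynomials vanish.

Equations (7) and (8) now identify the shared source laws and the noise laws. Since $\psi_d\ne0$ on a dense set, (9) identifies the individual source laws.

**Necessity.** We construct two representations with $v_j'=\lambda_jv_j$ and $\lambda_j>0$. The $v_j$ are pairwise non-proportional, so an equivalence must match $v_j$ with $v_j'$ without a sign change. It therefore suffices that some $\lambda_j\ne1$ or that some source or noise law differs.

*A relation of order $m\ge3$.* Give source $j$ the characteristic function $\phi_*$ if $w_j\ne0$, and the unit-variance Laplace law otherwise. Use $\phi_*$ for the noise in $N$ and standard normal noise elsewhere. This representation is regular. In case (b), its shared sources are Laplace and hence rough.

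For small $\delta>0$, multiply $\phi_j$ by $e^{\delta w_j(iu)^m}$ and $\psi_d$ by $e^{\delta\tau_d(iu)^m}$. By Lemma A.4 and admissibility, this is another representation with symmetric noise. By (3), it gives the same law of $x$. At least one source or noise law has changed.

*A relation of order 2.* Here $w\ne0$, since the $H_{d,2}$ are non-zero and involve different blocks. Multiply $(w,\tau)$ by a small positive number. Put $\sigma_d=1$, and define $\lambda_j$ and $\sigma_d'$ by (11). If $N\ne\emptyset$, let $\lambda$ be the common value of $\lambda_1,\dots,\lambda_c$.

Let $\zeta$ be centered Laplace with variance $1/2$. Put $\zeta_0=\zeta$ in case (a) and $\zeta_0=\sqrt2\,\zeta$ in case (b). Build every source and noise component from an independent copy of the entry below. Add to it an independent centered normal variable that brings its variance to the required value.

| Component | First representation | Second representation |
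|---|---|---|
| shared source $j$ | $\zeta_0$ | $\zeta_0/\lambda_j$ |
| noise, $d\in N$ | $\zeta$ | $\zeta/\lambda$ |
| noise, $d\notin N$ | $0$ | $0$ |
| individual source $j$, $d\in N$ | $\lambda_j\zeta/\lambda$ | $\zeta/\lambda_j$ |
| individual source $j$, $d\notin N$ | $\zeta$ | $\zeta/\lambda_j$ |

The normal parts have non-negative variances because $(w,\tau)$ is small and, in case (b), $\lambda_j\ge1$ for $j\le c$. The first representation is regular, and in case (b) its shared sources are exactly Laplace.

After multiplication by the columns, the Laplace parts on each line have the same law in both representations. For example, on an individual line with $d\in N$, both are independent sums of $\zeta$ and a copy of $\lambda_j\zeta/\lambda$. The remaining parts are centered normal vectors. The total covariances agree by the computation in Lemma A.2(ii), so the laws of $x$ agree. Since $w\ne0$, the representations are inequivalent. ∎

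### A.2 Proof of Corollary 3.2

Under full column rank, the variables $z_{dj}=a_{dj}^\top t_d$, $j\in I_d$, can take arbitrary values. In (3), the mixed monomials give $w_1=\dots=w_c=0$. The monomials $z_{d1}^m$ then give $\tau=0$, and so $w=0$. Theorem 3.1 settles the regular case.

Without regularity, the sufficiency proof of (a) still gives $\lambda_j=1$ and $\psi_d'=\psi_d$ near 0. If the noise has an exponential moment, then $\psi_d'=\psi_d$ everywhere and $\psi_d$ is regular. Cancelling the noise factors gives $\prod_j\phi_j(v_j^\top t)=\prod_j\phi_j'(v_j^\top t)$. The $v_j$ are linearly independent, so $\phi_j'=\phi_j$. ∎

### A.3 Proof of Theorem 3.3

Homogeneous polynomials of degree $m$ in $p$ variables form a space of dimension $\binom{p+m-1}{m}$, spanned by the $m$-th powers of linear forms. Counting dimensions gives the negative statements:

- If $k_d-c\ge\binom{p_d+1}{2}$, then $H_{d,2}$ and the individual $F_{j,2}$ of view $d$ are dependent. This relation is strongly admissible.
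- If $n+D>\binom{p+1}{2}$, there is a relation of order 2. It is admissible when $N=\emptyset$.
- If $n>\binom{p+2}{3}$, there is a relation of order 3 with $\tau=0$. It is admissible.

Now assume $k_d-c<\binom{p_d+1}{2}$ for all $d$. We claim that for almost all matrices and every $m\ge2$:

1. for each $d$, the polynomial $H_{d,m}$ and the individual $F_{j,m}$ of view $d$ are independent;
2. if $n+D\le\binom{p+m-1}{m}$, there is no relation of order $m$;
3. if $n\le\binom{p+m-1}{m}$, the $F_{j,m}$ are independent.

Independence means that some minor, a polynomial in the matrix entries, is non-zero. One example for each claim and each $m$ therefore suffices.

In each view, choose $a_{d1}$ and the individual columns so that their $k_d-c+1$ powers are independent. The polynomial $F_{1,m}$ has mixed monomials, so it is independent of all these powers. Choose $v_2,\dots,v_c$ successively, enlarging the span for as long as the dimension permits.

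Now replace $v_j$ by $\delta v_j$ for $2\le j\le c$. This only rescales $F_{j,m}$. As $\delta\to0$, the polynomial $H_{d,m}$ minus its individual terms tends to $(a_{d1}^\top t_d)^m$. Independence is an open condition, so small $\delta>0$ gives examples for claims 1 and 2. The same successive choice, without the powers $(a_{d1}^\top t_d)^m$, gives claim 3.

Part 1 of the theorem follows from claim 2.

Let $N\ne\emptyset$. An admissible relation of order 2 satisfies $w_1\sum_{j\le c}a_{1j}a_{2j}^\top=0$. The sum is non-zero for almost all matrices, so $w_1=\dots=w_c=0$. Any relation with $w_1=\dots=w_c=0$ splits over the views and is excluded by claim 1. This proves part 3.

For part 2, order 2 has just been excluded, and claim 3 excludes order 3. Claim 2 excludes orders $m\ge4$, since $p\ge2D\ge4$ gives

$$\binom{p+3}{4}-\binom{p+2}{3}=\binom{p+2}{4}\ge D.$$

For part 4, a strongly admissible relation of order 2 satisfies $\sum_{j\le c}w_ja_{1j}a_{2j}^\top=0$ with non-negative coefficients. By (4), these coefficients vanish. Claim 1 now excludes strongly admissible relations of every order. ∎

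### A.4 Proof of Theorem 3.4

Assume there is no relation of the stated kind, and apply Lemma A.2 to a second representation. For $d\in G$, equation (8) shows that $\psi_d'$ is normal. We may therefore cancel the noise factors in (9), changing $r_{dj}$ by a real multiple of $u^2$. Equation (10) becomes

$$\sum_\alpha Q_\alpha(\ell_\alpha^\top t)+\sum_{d\in G}S_d(t_d)=0.$$

Here the $S_d$ are real quadratic forms, and $\alpha$ runs over the variables assumed to be rough. The vector $\ell_\alpha\ne0$ is the column of variable $\alpha$ in $\mathbb R^p$. The factor $e^{Q_\alpha}$ turns its characteristic function into that of its rescaled counterpart.

By Corollary 4.2, the coefficients of highest degree among the $\operatorname{Re}Q_\alpha$ are non-positive. If that degree were at least 4, these even powers could not cancel. Hence $\operatorname{Re}Q_\alpha(u)=-\gamma_\alpha u^2/2$, where $\gamma_\alpha\ge0$ is the increase in variance.

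For $d\notin G$, set all blocks except $t_d$ to zero. It follows that $\gamma_\alpha=0$ for every variable entering view $d$. This gives, in turn, $\lambda_j=1$ for $j\le c$, then $\sigma_d'=\sigma_d$, and then $\lambda_j=1$ for all $j\in I_d$.

Thus the pair (11) has $w\ge0$ and $\tau_d=0$ outside $G$, so it is zero. All $\gamma_\alpha$ vanish, and Corollary 4.2 gives $Q_\alpha=0$. The noise laws in $G$ agree because their variances do. Cancelling $\psi_d$ in (9) identifies the remaining sources.

Conversely, take a relation of the stated kind. Its diagonal blocks show that $\tau_d\le0$ for all $d$, and that $w_j=0$ for $j\in I_d$ when $d\notin G$. In particular, no such relation exists if $G=\emptyset$.

Scale the relation down so that (11) defines variances $\sigma_d'^2\ge0$. Put $v_j'=\lambda_jv_j$ and $y_j'=(y_j+\sqrt{w_j}Z_j)/\lambda_j$, with independent standard normal $Z_j$. Use normal noise of variance $\sigma_d'^2$ in $G$, and keep the other noise laws.

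Each observed vector is the sum of $\sum_jv_jy_j$, the noise outside $G$, and an independent centered normal vector. The covariances agree, so the laws agree. Since $w\ne0$, the representations are inequivalent. ∎

### A.5 Proof of Theorem 3.5

Apply Lemma A.1 to the $D$ block projections and the lines of the shared columns of both models. Their row spaces intersect pairwise only in 0. By Marcinkiewicz's theorem the shared lines match, so after renumbering and sign changes $v_j'=\lambda_jv_j$ and (7) holds everywhere.

The sum $\sum_jq_j(v_j^\top t)$ has no mixed monomials. Lemma A.3 gives $w_j=\lambda_j^2-1\ge0$, and the mixed quadratic terms give $\sum_jw_ja_{dj}a_{lj}^\top=0$. By (5), $w=0$, and hence all $q_j=0$. The polynomials attached to the $e_d$ depend on different blocks, vanish at 0 and sum to zero. They therefore vanish too.

If some $w\ne0$ violates (5), the blocks of $\sum_j\sqrt{w_j}Z_jv_j$ are uncorrelated and jointly normal, hence independent. Take them as the $e_d$. The same $x$ then has a model with $e_d'=0$, columns $\sqrt{1+w_j}\,v_j$ and sources $(y_j+\sqrt{w_j}Z_j)/\sqrt{1+w_j}$. ∎

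## Appendix B: Proof of Theorem 4.1

We may assume $h(0)=0$. The identity $\phi(-u)=\overline{\phi(u)}$ shows that $h$ is odd, so its degree is at least 3. After translating $Y$, we have $h(u)=O(u^3)$ at 0. Below, $C$ denotes constants that depend only on $h$, and $h'$ is the derivative of $h$.

**A cutoff.** Let $V(x)=(3-|x|)_+-(2-|x|)_+$ and

$$\rho(z)=\frac1{2\pi}\int V(x)e^{-izx}dx=\frac{\cos2z-\cos3z}{\pi z^2}.$$

The function $\rho$ is entire, integrable on $\mathbb R$, and satisfies $|\rho(z)|\le e^{3|\operatorname{Im}z|}$. For $R\ge1$ and a standard normal $Z$, put

$$K(z)=R\rho(Rz)e^{-Rz^2/2},\qquad\chi(x)=\int K(u)e^{iux}du=\mathbb E\,V\!\left(\frac{x+\sqrt RZ}{R}\right).$$

Then $\|K\|_1\le\|\rho\|_1$ and $0\le\chi\le1$. Moreover, $\chi\ge1-e^{-R/2}$ on $[-R,R]$, and $\chi\le e^{-R/2}$ outside $[-4R,4R]$. In particular,

$$1-\mathbb E\chi(X)\le\mathbb P(|X|>R)+e^{-R/2}.\tag{12}$$

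We will deform the real line by replacing $[-1,1]$ with a unit semicircle. For $z=u+iv$ on the unit circle, $|v|\ge v^2$ gives

$$|e^{-Rz^2/2}|\,e^{-R|v|}\le e^{-R/2}.\tag{13}$$

In each integral deformed below, the two remaining real rays contribute at most $Ce^{-R/2}$.

**Step 1: the tail of $Y$.** By Fubini's theorem, $\mathbb E\chi(Y)-\mathbb E\chi(X)=\mathbb EJ_1(X)$, where

$$J_1(x)=\int K(u)\big(e^{ih(u)}-1\big)e^{iux}du,\qquad|J_1|\le2\|\rho\|_1.$$

The function $b(z)=(e^{ih(z)}-1)/z^2$ is entire, and it is bounded on the real line and the unit disc. By the formula for $\rho$, $J_1(x)$ is a sum of four terms

$$\pm\frac1{2\pi R}\int b(u)e^{iu\xi-Ru^2/2}du,\qquad\xi\in\{x\pm2R,\ x\pm3R\}.$$

If $|x|\le R$, then $|\xi|\ge R$. Use the semicircle on which $v$ has the sign of $\xi$. There $|e^{iz\xi}|\le e^{-R|v|}$, so (13) gives $|J_1(x)|\le Ce^{-R/2}$. Together with (12), this yields

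$$\mathbb P(|Y|>4R)\le\frac{1-\mathbb E\chi(Y)}{1-e^{-1/2}}\le C\left(\mathbb P(|X|>R)+e^{-R/2}\right).\tag{14}$$

**Step 2: the value $\phi_X(t)$.** Put $R=|h'(t)|/16$. For large $|t|$ we have $R\ge1$ and $\operatorname{Re}\big(h'(t+z)/h'(t)\big)\ge1/2$ for all $|z|\le1$. Again by Fubini's theorem,

$$\mathbb E\big[e^{itX}\chi(X)\big]=\int K(u)\phi_X(t+u)\,du=\mathbb E\big[e^{itY}J_2(Y)\big],$$

where

$$J_2(y)=\int K(u)e^{iuy-ih(t+u)}du,\qquad|J_2|\le\|\rho\|_1.$$

Use the semicircle on which $v$ and $h'(t)$ have opposite signs. There

$$\operatorname{Im}h(t+u+iv)=\int_0^v\operatorname{Re}h'(t+u+is)\,ds\le-8R|v|.$$

For $|y|\le4R$, the modulus of the integrand on this semicircle is therefore at most

$$R\,|e^{-Rz^2/2}|\,e^{(3+4-8)R|v|}\le Re^{-R/2}.$$

So $|J_2(y)|\le Ce^{-R/4}$ for $|y|\le4R$. Using (12) and (14), we obtain

$$|\phi_X(t)|\le1-\mathbb E\chi(X)+\mathbb E|J_2(Y)|\le C\left(\mathbb P(|X|>R)+e^{-R/4}\right).$$

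Since $\deg h\ge3$, there is an $a>0$ with $R/4\ge at^2$ for large $|t|$. This proves (6) for large $|t|$, and increasing $C$ covers the remaining values. ∎

## Appendix C: Proof of Proposition 6.1

Let a density $f$ have characteristic function $\phi$, and put $g(u)=u^3\phi(u)$. Suppose that for some integer $r\ge2$ and some $b>0$,

$$f(x)\ge b(1+|x|)^{-r},\qquad g\in C^r,\qquad\int(1+|u|)^{2r}|g^{(k)}(u)|\,du<\infty\quad(0\le k\le r).\tag{15}$$

We show that $\phi(u)e^{i\kappa u^3}$ is then a characteristic function for all small real $\kappa$. Write

$$\phi(u)\big(e^{i\kappa u^3}-1\big)=g(u)M_\kappa(u),\qquad M_\kappa(u)=i\kappa\int_0^1e^{i\kappa\theta u^3}d\theta.$$

For $|\kappa|\le1$, the derivatives of $M_\kappa$ up to order $r$ are bounded by $C|\kappa|(1+|u|)^{2r}$. Thus $gM_\kappa$ and its first $r$ derivatives have $L^1$ norms at most $C|\kappa|$. The inverse Fourier transform of $gM_\kappa$ is real, has integral zero, and is bounded in modulus by $C|\kappa|(1+|x|)^{-r}$. Adding it to $f$ gives a density when $\kappa$ is small.

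Suppose all shared sources satisfy (15) and $c>\binom{p+2}{3}$. Choose $w\ne0$ with $\sum_{j\le c}w_jF_{j,3}=0$, and replace $\phi_j(u)$ by $\phi_j(u)e^{i\delta w_ju^3}$ for small $\delta>0$. Means, variances, non-normality and the law of $x$ are preserved. The new representation is inequivalent to the old one.

It remains to check (15), which is invariant under rescaling. For the Student density with $\nu>2$ degrees of freedom, take $r=\lceil\nu\rceil+1$. The lower bound holds because $r\ge\nu+1$. Since $f^{(k)}(x)=O(|x|^{-\nu-1-k})$, the function $(1+|x|)^rf^{(k)}$ is integrable for every $k\ge3$. So $u^lg(u)$ has $r$ bounded continuous derivatives for every $l\ge0$. By the Leibniz rule and induction, $g,\dots,g^{(r)}$ decay faster than every power. This proves (15).

Finally, let $\gamma>2$ and choose an integer $\nu>2$ with $\gamma\nu>2\nu+8$. Mix the Student law in equal proportions with the law whose characteristic function is $(1+u^2)^{-\nu-4}$, a sum of Laplace variables. The mixture satisfies (15) with $r=\nu+1$. Its characteristic function is positive and of order $|u|^{-2\nu-8}$, while $\mathbb P(|X|>a|u|^\gamma)$ is of order $|u|^{-\gamma\nu}$. After standardization, it has all the stated properties. ∎
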